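# Sharp Breakdown Thresholds for SARM and Other Redescending Iterations Started from Least Squares under Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-scaled approximate $\ell_0$ regularization model (SARM) of Song and Wang is meant to resist very large outliers without a robust initial estimate. We determine how far this is possible for SARM and for every other fixed redescending gradient iteration started from least squares. Take a Gaussian design with $m$ samples and $n$ features, with $n/m$ bounded away from 1, and $k$ outliers chosen independently of the design. We first let the outlier scale $M$ tend to infinity, and then let $m,n,k$ grow.

For Gaussian outliers, the probability that the error stays bounded is asymptotically at most $\exp\big(-\pi^{-1}k^{3/2}\sqrt{n/(m(m-n))}\big)$. Thus at most order $(m^2/n)^{1/3}$ outliers are tolerated. SARM attains this bound when $n^{3/2}\log m=o(m)$. For a fixed fraction $p$ of outliers of equal size, the exact threshold for the class is $m=2pn\log n$, and the Welsch score attains it.

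We also treat finite $M$. For fixed $n$ and a fixed fraction of Gaussian outliers, SARM is consistent when $1\le M\le m/(n\log m)$. When $m\ll M\ll m^{3/2}$, it stays next to least squares forever.

**Keywords:** robust regression · breakdown point · swamping · redescending M-estimator · lower bound

## 1 Introduction

Consider a linear regression model in which some responses carry gross errors:
$$y=Xw^*+e+Mz. \tag{1}$$
Here $X\in\mathbb R^{m\times n}$ has rank $n<m$, and $e$ is the inlier noise. The outlier pattern $z$ has $k\ge1$ nonzero entries, and $M>0$ is the outlier scale.

Song and Wang [1] estimate $w^*$ by SARM, an alternating method that starts from ordinary least squares (OLS). They prove that bounded iterates converge to a critical point, and they give an error bound for the global minimizer. They also argue that self-scaling has two benefits. It limits the influence of large or uneven outliers. It also lets the iteration recover from a poor start, where hard thresholding suffers from swamping. This raises two questions: does the *iteration* satisfy an error bound that is free of $M$, and could another thresholding rule do better?

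Earlier work relevant to these questions follows three directions.

The first direction assumes a good start. She and Owen [2] identify thresholding iterations with M-estimators and use a preliminary robust fit. The guarantees of Katayama and Fujisawa [3], Loh [4], and Hammouda, Ndaoud and Seghouane [5] likewise use a preliminary estimate or hold near $w^*$. It is well known that a redescending method can fail from a bad start.

The second direction studies the landscape. Mei, Bai and Montanari [6] and Zhang, Mei, Shi and Xu [7] prove uniqueness of the stationary point in a fixed ball, with constants that depend on its radius. Montanari and Saeed [8] study Tukey regression in the proportional regime. These are the closest results to ours. They do not follow a trajectory whose starting error grows with the outliers.

The third direction shows that outliers chosen independently of the design are easy to handle. A constant fraction of them, of any size, is tolerated by adaptive thresholding [9] and by the Huber estimator [10]. Our lower bounds therefore concern the method and not the statistical problem.

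To our knowledge, the number and size of such outliers that defeat a redescending iteration from OLS have not been determined before. Our contributions are as follows.

1. For data in general position and large $M$, a redescending iteration never releases an outlier that it has once fitted. One outlier whose OLS residual has the wrong sign therefore causes breakdown (Theorem 1).
2. For Gaussian designs we bound the probability of avoiding breakdown, for every outlier pattern. SARM attains the bound when $n^{3/2}\log m=o(m)$ and a fixed fraction of the samples is clean (Theorem 2). In this range no other redescending score improves on SARM, while hard thresholding breaks down with one outlier.
3. For Gaussian designs and a fraction $p$ of outliers of equal size, the threshold for the class is $m=2pn\log n$ (Theorem 3).
4. For Gaussian data in fixed dimension, the scale at which SARM first fails is of order $m$, up to a logarithmic factor. Below that scale its iteration count is cubic in the OLS error, when this error is large (Theorem 4).

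Section 2 describes the iterations. Section 3 states the results, and Section 4 applies them to the two-stage method of [1]. The proofs are in the appendices.

### 1.1 Notations

1. $\mathcal S$ is the support of $z$, and $\mathcal I$ is its complement. The rows of $X$ are $x_i^T$.
2. $\mathcal L$ is the column space of $X$. $P$ is the orthogonal projection onto $\mathcal L$, and $P_i$ is its $i$-th column.
3. $\|\cdot\|$ is the Euclidean norm. Scalar functions act on vectors entrywise.
4. $\Phi$ is the standard normal distribution function, and $\chi_n$ is the norm of a standard normal vector in $\mathbb R^n$.
5. A *Gaussian design* has independent $N(0,1)$ entries. "With high probability" (w.h.p.) means with probability tending to 1 as $m\to\infty$.

## 2 SARM as a Redescending Iteration

### 2.1 The SARM Update

We scale the data so that the parameter $\delta$ of [1] equals 1. Write $r=y-Xw$. SARM minimizes
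$$H(w,\hat z)=\tfrac12\|r-\hat z\|^2+\sum_i|\hat z_i|/S(r_i),$$
where $S(r)=|r|$ for $|r|\ge1$ and $S(r)=(1+r^2)/2$ otherwise. It alternates a preconditioned gradient step in $w$ with exact minimization in $\hat z$. We follow the derivation and convergence proof in [1], with the unit step size used there.

The minimizing $\hat z_i$ is $0$ if $|r_i|\le1$, and $r_i-1/r_i$ otherwise. In the second case,
$$\frac{\partial H}{\partial r_i}=\frac1{r_i}-\frac{r_i-1/r_i}{r_i^2}=\frac1{r_i^3}.$$
The first step from $(w,\hat z)=(0,0)$ produces OLS, which we call $w^0$. The later steps are
$$w^{t+1}=w^t+(X^TX)^{-1}X^T\psi(r^t),\qquad\text{equivalently}\qquad r^{t+1}=r^t-P\psi(r^t), \tag{2}$$
with the score
$$\psi(r)=r\quad(|r|\le1),\qquad \psi(r)=r^{-3}\quad(|r|>1). \tag{3}$$

### 2.2 Redescending Scores and Breakdown

**Definition 1.** An odd function $\psi$ is a *redescending score* if $0\le\psi(r)\le r$ for $r\ge0$, and $\psi$ is nonincreasing on some interval $[r_0,\infty)$, $r_0>0$, with limit 0.

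- It is *soft* if, in addition, $r^3\psi(r)$ is positive and nonincreasing on $[r_0,\infty)$.
- A soft score is *steep* if $\psi(ar)/\psi(r)\to0$ as $r\to\infty$, for every $a>1$.

With a general score, (2) is the thresholding iteration of [2]. The class includes the hard, SCAD and garrote rules and the Tukey and Cauchy scores. The SARM score (3) is soft. The Welsch score $re^{-r^2/2}$ is steep. The score is fixed throughout the iteration, so data-dependent thresholds and reweighted least squares steps are outside the class.

**Definition 2.** The iteration (2), started from OLS, *survives* the pattern $z$ if
$$\limsup_{M\to\infty}\ \limsup_{t\to\infty}\ \|w^t-w^*\|<\infty,$$
with $X,z,e$ held fixed. Otherwise it *breaks down*.

**Definition 3.** The pair $(X,z)$ is in *general position* if any $n$ rows of $X$ are linearly independent, and any $n+1$ rows of $[X,z]$ that include an outlier row are linearly independent.

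A Gaussian design is almost surely in general position with any fixed $z$.

## 3 Theoretical Analysis

### 3.1 Trapping Analysis

**Theorem 1.** *Let $\psi$ be redescending, let $(X,z)$ be in general position, let $e$ be arbitrary, and let $\ell>0$. There are constants $B$ and $M_0$ such that, for every $M\ge M_0$, every starting point and every $j\in\mathcal S$,*
$$\operatorname{sign}(z_j)\,r_j^{t_0}\le\ell\quad\Longrightarrow\quad\operatorname{sign}(z_j)\,r_j^t\le B\ \text{ for all }t\ge t_0 .$$
*In that case $\|X(w^t-w^*)\|\ge M|z_j|-B-|e_j|$ for all $t\ge t_0$. In particular, the iteration started from OLS breaks down unless*
$$z_j\,(z-Pz)_j>0\quad\text{for all }j\in\mathcal S. \tag{4}$$

### 3.2 Breakdown Analysis

In this subsection $X$ is a Gaussian design, $m\to\infty$, and $n\le(1-c_0)m$ for a fixed $c_0>0$. The noise $e$ is arbitrary. For a deterministic pattern $z$, define
$$\tau=\frac{\chi_n\|z\|}{\sqrt{m(m-n)}},\qquad F(a)=\mathbb E\prod_{j\in\mathcal S}\Phi\Big(\frac{a|z_j|}{\tau}\Big).$$

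**Theorem 2.** *Fix $\epsilon\in(0,1)$. The following bounds hold uniformly in $z$.*

*(a) Every redescending score survives with probability at most $F(1+\epsilon)+o(1)$.*

*(b) If $n^{3/2}\log m=o(m)$ and $k\le(1-c_0)m$, then every soft score, including that of SARM, survives with probability at least $F(1-\epsilon)-o(1)$.*

**Corollary 1.** *Let the nonzero entries of $z$ be i.i.d. and independent of $X$, with second moment 1. Suppose that they have a bounded density $f$ that is continuous and positive at 0. Let $n,k\to\infty$ with*
$$k^{3/2}\sqrt{\frac{n}{m(m-n)}}\to\lambda\in[0,\infty].$$
*Then every redescending score survives with probability at most*
$$\exp\big(-\sqrt{2/\pi}\,f(0)\,\lambda\big)+o(1).$$
*If $n^{3/2}\log m=o(m)$, equality holds for SARM. For Gaussian outliers the limit is $e^{-\lambda/\pi}$.*

**Remark 1.** If $\psi$ has bounded support, OLS is almost surely a fixed point of (2) for large $M$, because no entry of $z-Pz$ vanishes. Hard thresholding thus breaks down at $k=1$. Corollary 1 confirms that SARM has an advantage over hard thresholding, as argued in [1], and gives its size. The tolerated fraction of outliers still tends to zero. For Gaussian outliers with $m=512$ and $n=64$, as in the Type 5 experiment of [1], the limiting formula equals $1/2$ near $k=26$.

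Outliers of equal size, as in the Type 2 and Type 4 contamination of [1], are more favorable.

**Theorem 3.** *Fix $p,\epsilon\in(0,1)$. Let $k=\lfloor pm\rfloor$, let $|z_j|=1$ on $\mathcal S$, and let $n\to\infty$.*

*(a) If $m\le(2-\epsilon)pn\log n$, every redescending score breaks down w.h.p.*

*(b) If $m\ge(2+\epsilon)pn\log n$, every steep score survives w.h.p.*

*(c) If $m\ge n^{4/3}\log m$, every soft score, including that of SARM, survives w.h.p.*

### 3.3 Magnitude and Iteration Analysis

The constant $M_0$ in Theorem 1 can be enormous. The next theorem treats finite scales.

**Theorem 4.** *Let $X$ be a Gaussian design and let $k=\lfloor pm\rfloor$. Let $e_i\sim N(0,\sigma^2)$ for all $i$, and $z_j\sim N(0,1)$ for $j\in\mathcal S$, all independent of each other and of $X$. Fix $p\in(0,1)$ and $\sigma\ge0$, and run SARM.*

*(a) Suppose that $n\log m=o(m)$ and $1\le M\le m/(n\log m)$. Then w.h.p.*
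$$\limsup_{t\to\infty}\|w^t-w^*\|\le C_{p,\sigma}\sqrt{n\log m/m}.$$
*If also $M^2n/m\to\infty$, the first time $T$ with $\|w^T-w^*\|\le1$ satisfies*
$$T=(1+o_P(1))\frac{\sqrt{2\pi}}{8(1-p)}\,\|w^0-w^*\|^3 .$$

*(b) Suppose that $n$ is fixed, $M/m\to\infty$ and $M/m^{3/2}\to0$. Then*
$$\sup_{t\ge0}\frac{\|w^t-w^0\|}{\|w^0-w^*\|}=O_P(m^{-1/2}).$$

**Remark 2.** In Theorem 4 the OLS error is of order $M\sqrt{n/m}$ in probability. Part (b) says that an unlimited number of SARM steps removes only a vanishing fraction of it. The convergence theorem of [1] therefore cannot be strengthened to give an error bound free of $M$ at the limit point. This is consistent with the simulations in [1], which use moderate magnitudes.

## 4 The Two-Stage SARM Framework

The two-stage method of [1] first runs SARM on the span of the leading $q$ left singular vectors of $X$. It then continues on all of $\mathcal L$.

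**Corollary 2.** *Let $X$ be a Gaussian design multiplied on the right by an invertible matrix. Theorem 2(a), the upper bound of Corollary 1, and Theorem 3(a) hold for the two-stage method, with $q$ in place of $n$.*

*Proof.* The law of $X$ is invariant under left rotations, so the first-stage subspace is uniformly distributed. Treat $Xw^*+e$ as noise. Suppose that (4) fails for this subspace at an index $j$. By Theorem 1, $\operatorname{sign}(z_j)r_j$ is bounded above throughout the first stage, uniformly in $M$. The step that changes stages moves the residual by a bounded amount. Theorem 1 then applies to the second stage. Thus (4) for the first-stage subspace is necessary for survival, and the three bounds use only this condition. ∎

The first stage can therefore raise the limit in Corollary 1 at most to order $(m^2/q)^{1/3}$.

## 5 Conclusion

Under Gaussian design, SARM has the best possible breakdown behavior among fixed redescending iterations from OLS, provided that $n^{3/2}\log m=o(m)$ and a fixed fraction of the samples is clean. For Gaussian outliers this amounts to order $(m^2/n)^{1/3}$ outliers. A larger improvement requires a different start, a changing threshold, or a different kind of step.

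Two questions remain open. We do not know whether SARM itself attains the threshold $2pn\log n$. We also do not know its critical magnitude when $n$ grows.

## Appendix A: Proof of Theorem 1

Since $|\psi|\le r_0$, each step of (2) moves the residual by at most $b:=r_0\sqrt m$.

For $N\subset[m]$ with $1\le|N|\le n$, let $U_N=\operatorname{span}\{P_i:i\in N\}$. By general position, the restriction $h\mapsto(h_i)_{i\in N}$ is an isomorphism from $U_N$ to $\mathbb R^N$. Choose $\Lambda\ge1$ such that
$$\|h\|\le\Lambda\max_{i\in N}|h_i|\qquad\text{for all such }N\text{ and all }h\in U_N. \tag{5}$$

### A.1 Small Residuals Stay Small

The following induction is related to the proofs that successive projections onto affine subspaces stay bounded [11, 12].

**Lemma 1.** *For every $\ell>0$ there is $B=B(X,\psi,\ell)\ge\max(\ell,r_0)$ with the following property. Suppose that $|r_j^{t_0}|\le\ell$. Let $t_1\in[t_0,\infty]$ be the first time at which $j$ and $n$ other indices all have $|r_i^t|\le B$. Then $|r_j^t|\le B$ for $t_0\le t\le t_1$.*

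*Proof.* Let $h\in U_N$ agree with $r^t$ on $N$, and put $d_N^t=\|h\|$. Let $\Pi$ be the projection onto $U_N$, and write $\psi_i=\psi(r_i^t)$. The vectors $P\psi$ and $\Pi\psi$ agree on $N$. Hence one step replaces $h$ by $h-\Pi\psi$.

Split $\psi$ into its parts on and off $N$. Since $\psi_i^2\le r_i^t\psi_i$,
$$d_N^{t+1}\le\Big((d_N^t)^2-\sum_{i\in N}r_i^t\psi_i\Big)^{1/2}+\sqrt m\max_{i\notin N}|\psi_i| . \tag{6}$$

For $a\ge2\Lambda r_0$, choose $L(a)\ge a$ with $\sqrt m\,\psi(L(a))\le\psi(a)/(2\Lambda)$. If $\psi(a)=0$, take $L(a)=a$. We claim that
$$d_N^t\le a\ \text{ and }\ \min_{i\notin N}|r_i^t|\ge L(a)\quad\Longrightarrow\quad d_N^{t+1}\le a. \tag{7}$$
The last term of (6) is at most $\psi(a)/(2\Lambda)\le a/2$, which proves (7) when $d_N^t\le a/2$. Otherwise, by (5), some $i\in N$ has $r_0\le d_N^t/\Lambda\le|r_i^t|\le a$. The sum in (6) is then at least $d_N^t\psi(a)/\Lambda$. So the square root is at most $d_N^t-\psi(a)/(2\Lambda)$, and (7) follows.

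Now put
$$a_1=\Lambda\max(\ell,2r_0),\qquad a_{l+1}=\Lambda L(a_l),\qquad B=L(a_n).$$
Starting from $N=\{j\}$ at time $t_0$, we maintain a set $N\ni j$ with $d_N^t\le a_{|N|}$.

Suppose that at a time $t<t_1$ some $i\notin N$ has $|r_i^t|<L(a_{|N|})$. Then $|N|<n$, by the definition of $t_1$. Add $i$ to $N$; the invariant is preserved by (5). When no such $i$ remains, (7) carries the invariant to time $t+1$. Finally, $|r_j^t|\le d_N^t\le B$. ∎

### A.2 Completion of the Proof

Let $T$ be a set of $n+1$ indices that meets $\mathcal S$. Take $a\ne0$ with $a^TX_T=0$. General position gives $a^Tz_T\ne0$. Every residual vector satisfies $a^Tr_T=Ma^Tz_T+a^Te_T$. Hence, for any fixed $B$ and all large $M$,
$$\text{no }n+1\text{ indices that include an outlier can all have }|r_i|\le B. \tag{8}$$

Suppose that $\operatorname{sign}(z_j)r_j^t$ exceeds $\ell$ at some time after $t_0$. At the first such time, $|r_j^t|\le\ell+b$. Lemma 1 and (8) then bound $|r_j^t|$ at all later times.

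The error bound follows from $x_j^T(w^t-w^*)=Mz_j+e_j-r_j^t$. For OLS, $r^0=(I-P)(Mz+e)$. If (4) fails at $j$, the hypothesis holds with $t_0=0$ and $\ell=\|e\|+1$. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

Put $v^t=X(w^t-w^*)$ and $v^\circ=Pz=Xu^\circ$. Then
$$r^t=Mz+e-v^t,\qquad v^{t+1}=v^t+P\psi(r^t),\qquad v^0=Mv^\circ+Pe .$$

### B.1 A Descent Lemma

Write $s(v)=\|v\|/\sqrt m$. Fix $\epsilon_0,c\in(0,1)$, put $\kappa=c\epsilon_0^3/3072$, and define
$$\mathcal O=\{v\in\mathcal L:\ |z_j-v_j|>\epsilon_0s(v)\ \text{ for all }j\in\mathcal S\},$$
$$\mathcal K=\{v\in\mathcal L:\ \|v\|\le\|v^\circ\|,\ \ v_iv_i^\circ\ge0\ \text{ for all }i\in\mathcal I\}.$$
The set $\mathcal O$ is open in $\mathcal L$ and contains 0. The set $\mathcal K$ is compact. We use the following condition on the design.

**(D)** For every nonzero $v\in\mathcal L$, at least $c\kappa m$ inliers satisfy $\kappa s(v)/2\le|v_i|\le\kappa s(v)$.

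**Lemma 2.** *Let $\psi$ be soft, and assume general position and (D). Let $t_*$ be the first time at which $v^t/M\notin\mathcal O$. There is a constant $R$, independent of $M$, such that the following hold for large $M$.*

1. *$\|v^t\|\le\|v^{t'}\|+R$ whenever $t'\le t\le t_*$.*
2. *$\sup_{t\le t_*}\operatorname{dist}(v^t/M,\mathcal K)\to0$ as $M\to\infty$.*
3. *If $t_*=\infty$, then $\limsup_t\|v^t\|\le2R$.*

*In particular, the iteration survives if $\mathcal K\subset\mathcal O$.*

*Proof.* Put $E=\Lambda\|e\|_\infty$ and $\ell=8E+b$, and take $B$ from Lemma 1. Choose $R_0>\Lambda(B+E)$ so large that $\|v\|>R_0$ implies $\kappa s(v)/4>B+E$.

If $\|v^t\|>R_0$, then by (5) fewer than $n$ inliers have $|r_i^t|\le B$.

Consider a maximal time interval on which $\|v^t\|>R_0$ and $t<t_*$. Let $C_t$ be the set of inliers that have had $|r_i|\le\ell$ during this interval, up to time $t$. By Lemma 1 and (8), these inliers still have $|r_i^t|\le B$. Hence $|C_t|<n$.

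Let $h\in U_{C_t}$ agree with $e$ on $C_t$, with $h=0$ if $C_t$ is empty. Then $\|h\|\le E$, and
$$\|v^{t+1}-h\|^2-\|v^t-h\|^2\le\sum_i\big[2(v_i^t-h_i)\psi_i+\psi_i^2\big]. \tag{9}$$
Write $s=s(v^t)$. We bound the terms in three groups.

- For $i\in C_t$ we have $v_i^t-h_i=-r_i^t$, so the term is nonpositive.
- Every other inlier has $|e_i-h_i|\le2E\le|r_i^t|/4$, so its term is at most $-r_i^t\psi_i/2$. The inliers given by (D) lie outside $C_t$ and have $\kappa s/4\le|r_i^t|\le2\kappa s$. Together they contribute at most $-c\kappa^2ms\,\psi(2\kappa s)/8$.
- Every outlier has $|r_j^t|\ge\epsilon_0s/2$. Also $\sum_j|v_j^t|\le ms$ and $2E+r_0\le s$. By softness, the outliers contribute at most
$$3ms\,\psi(\epsilon_0s/2)\le3ms\,(4\kappa/\epsilon_0)^3\psi(2\kappa s)=c\kappa^2ms\,\psi(2\kappa s)/16 .$$

So (9) is at most $-c\kappa^2ms\,\psi(2\kappa s)/16<0$. The vector $h$ changes fewer than $n$ times. Hence $\|v^t\|$ rises by at most $2nE$ between any two times of the interval, including its last step. For fixed $M$ the decrease in (9) is bounded away from zero, so the interval is finite.

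An interval that does not start at $t=0$ starts with $\|v^t\|\le R_0+b$. This proves claims 1 and 3, with $R=R_0+b+2nE$.

For claim 2, consider the interval that starts at $t=0$. During it, an inlier outside $C_t$ cannot change the sign of its residual, because $\ell\ge b$. An inlier in $C_t$ has $|v_i^t|\le B+E$. At all later times up to $t_*$, we have $\|v^t\|\le2R$. Thus $v^t/M$ satisfies the inequalities defining $\mathcal K$ up to $O(1/M)$, and compactness gives claim 2.

If $\mathcal K\subset\mathcal O$, claim 2 forces $t_*=\infty$ for large $M$. ∎

### B.2 Properties of the Gaussian Design

Suppose that $n=o(m)$ and $|\mathcal I|\ge c_0m$. W.h.p., $\max_i\|x_i\|\le C\sqrt{n+\log m}$, and $\|Xu\|=(1+o(1))\sqrt m\,\|u\|$ uniformly in $u$.

We use two standard facts about $N$ independent samples and a class of sets of VC dimension $d=o(N)$ [13, 14]. W.h.p., the empirical measures of the sets are uniformly within $o(1)$ of their true measures. Also w.h.p., every set of measure at least $C(d/N)\log(N/d)$ contains a sample.

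Apply the first fact to the sets $\{x:0.6\kappa\|u\|\le|x^Tu|\le0.9\kappa\|u\|\}$. This gives (D) with $c=c_0/10$.

Apply the second to the sets $\{x:(x^Tu)(x^Tu')<0\}$, whose measure is the angle between $u$ and $u'$ divided by $\pi$. Both classes have VC dimension $O(n)$. It follows that w.h.p. every $u$ with $Xu\in\mathcal K$ can be written as
$$u=\alpha u^\circ+h,\qquad \alpha=\frac{\|u\|}{\|u^\circ\|}\le1+o(1),\qquad \|h\|\le\vartheta\|u\|,\qquad\vartheta=C\,\frac nm\log\frac mn . \tag{10}$$

### B.3 Proof of Theorem 2

The subspace $\mathcal L$ is uniformly distributed. Hence $\beta=\|Pz\|^2/\|z\|^2$ has the law of $\chi_n^2/(\chi_n^2+\chi_{m-n}^2)$, with independent chi variables. The component of $Pz$ along $z$ is $\beta z$. The orthogonal component has norm $\sqrt{\beta(1-\beta)}\,\|z\|$ and a uniform direction independent of $\beta$.

Represent this direction as the normalized projection $\xi^\perp$ of an independent $\xi\sim N(0,I_m)$ onto $z^\perp$. Then
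$$z-v^\circ=\gamma z-\sigma_0\xi,\qquad\sigma_0=\frac{\sqrt{\beta(1-\beta)}\,\|z\|}{\|\xi^\perp\|},\qquad\gamma=1-\beta+O_P(m^{-1/2}). \tag{11}$$
In particular, $\sigma_0/\gamma=(1+o_P(1))\tau$. Put $a_j=|z_j|/\tau$ and $\xi_j'=\operatorname{sign}(z_j)\xi_j$.

**Part (a).** W.h.p., condition (4) implies that $\xi_j'\le(1+\epsilon)a_j$ for all $j\in\mathcal S$. This event has probability $F(1+\epsilon)$. Theorem 1 completes the proof.

**Part (b).** Take $\epsilon_0\le\epsilon/6$ and consider the event
$$\xi_j'\le(1-2\epsilon_0)a_j-4\epsilon_0\quad\text{for all }j\in\mathcal S. \tag{12}$$
Suppose that (12) fails although $\xi_j'\le(1-\epsilon)a_j$ for all $j$. Then some $j$ with $a_j\le1$ has $\xi_j'$ in a specified interval of length at most $4\epsilon_0$. Condition on $\tau$, and let $N$ be the number of indices with $a_j\le1$. The probability of this event is at most $4\epsilon_0N\Phi(1)^{N-1}\le C\epsilon_0$. So (12) has probability at least $F(1-\epsilon)-C\epsilon_0$.

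Since $n=o(m)$, the quantities $\gamma$, $\sigma_0/\tau$ and $\|u^\circ\|/\tau$ tend to 1 in probability. By (11), w.h.p. the event (12) implies
$$\operatorname{sign}(z_j)v_j^\circ\le(1-\epsilon_0)|z_j|-3\epsilon_0\|u^\circ\|\quad\text{for all }j\in\mathcal S .$$
The assumption $n^{3/2}\log m=o(m)$ gives $\vartheta\max_j\|x_j\|\to0$. By (10), every $v=Xu\in\mathcal K$ therefore satisfies
$$\operatorname{sign}(z_j)(z_j-v_j)\ge\big(1-\alpha(1-\epsilon_0)\big)|z_j|+(3\epsilon_0-o(1))\|u\|>\epsilon_0s(v).$$
Hence $\mathcal K\subset\mathcal O$, and Lemma 2 gives survival. Let $m\to\infty$ and then $\epsilon_0\to0$. ∎

### B.4 Proof of Corollary 1

Put $\tau_0=\sqrt{kn/(m(m-n))}$. Then $k\tau_0\to\lambda$, and $\tau/\tau_0\to1$ in probability. By monotonicity, we may replace $\tau$ by $\tau_0$ in Theorem 2 at the cost of doubling $\epsilon$. Independence gives
$$\mathbb E\prod_j\Phi(a|z_j|/\tau_0)=\big(1-\mathbb E\,\Phi(-a|z_j|/\tau_0)\big)^k .$$
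As $\tau_0\to0$, dominated convergence gives
$$\mathbb E\,\Phi(-a|z_j|/\tau_0)\sim\frac{2f(0)\tau_0}{a}\int_0^\infty\Phi(-x)\,dx=\sqrt{\frac2\pi}\,\frac{f(0)\tau_0}{a}.$$
Along a subsequence on which $\tau_0$ is bounded away from zero, $\lambda=\infty$ and the expected product tends to zero. When $\lambda<\infty$ we have $k=o(m)$, so Theorem 2(b) applies if $n^{3/2}\log m=o(m)$. Let $a\to1$. ∎

## Appendix C: Proof of Theorem 3

### C.1 Parts (a) and (c)

Here $\tau^2=(1+o_P(1))\,pn/(m-n)$. In part (a), w.h.p. $\tau^{-2}\le(2-\epsilon/2)\log n$. Thus $k\,\Phi(-a/\tau)\to\infty$ for some fixed $a>1$. So $F(a)\to0$, and Theorem 2(a) applies.

In parts (b) and (c), $m\ge(2+\epsilon/2)pn\log m$ for large $n$. By (11), there is a fixed $\epsilon_0>0$ such that w.h.p.
$$\max_{j\in\mathcal S}|v_j^\circ|\le o(1)+(1+o(1))\,\tau\sqrt{2\log m}\le1-2\epsilon_0. \tag{13}$$
Define
$$\mathcal H=\{v\in\mathcal L:\ \|v\|\le\|v^\circ\|,\ \ |v_j|\le1-\epsilon_0\ \text{ for all }j\in\mathcal S\}.$$
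This set is compact, convex and symmetric. It lies in $\mathcal O$, because $\|v^\circ\|\le\|z\|<\sqrt m$.

In part (c), the vector $h$ in (10) satisfies
$$|x_j^Th|\le C\sqrt{n+\log m}\ \vartheta\sqrt{n/m}=o(1).$$
So $\mathcal K\subset\mathcal H$, and Lemma 2 applies.

For part (b) the set $\mathcal K$ is too large. We instead identify the path that the iterates follow inside it.

### C.2 The Limiting Path

For $C\subset\mathcal I$, let $V_C=\{v\in\mathcal L:v_i=0\text{ for }i\in C\}$, and let $Q_C$ be the projection onto $V_C$. For $i\in\mathcal I\setminus C$ put $a_i=\operatorname{sign}(v_i^\circ)\,Q_CP_i$. Then $|v_i|=\langle a_i,v\rangle$ on $\mathcal K\cap V_C$.

Define a polygonal path $\Gamma$, starting from $v^\circ$ with $C=\emptyset$, by three rules.

1. Move in the direction $-a_i$, where $i$ minimizes $\langle a_i,v\rangle$ over $\mathcal I\setminus C$. Switch to another index when it ties with $i$.
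2. When the minimum reaches 0, add the minimizing index to $C$. This ends a *phase*.
3. When $|C|=n-1$, go straight from the current point $v^\dagger$ to 0.

Call $\Gamma$ *regular* if two conditions hold. First, each phase starts with a unique minimizer, whose value is positive. Second, at the end of each move in a direction $-a_i$, exactly one of the linear forms $\langle a_i,\cdot\rangle$ and $\langle a_j-a_i,\cdot\rangle$, $j\ne i$, vanishes.

At a switch from $i$ to $j$, the index $j$ catches up from above. Therefore
$$\langle a_j-a_i,a_j\rangle>\langle a_j-a_i,a_i\rangle>0. \tag{14}$$
So $j$ is the unique minimizer just after the switch, and $\|a_j\|>\|a_i\|$. A regular path thus has at most $m$ moves per phase. The norm decreases along it, so $\Gamma\subset\mathcal K$.

**Lemma 3.** *In part (b), w.h.p. $\Gamma$ is regular and lies in $\mathcal H$.*

*Proof.* In the coordinates $v=Xu$, the rules depend only on the inlier rows $X_{\mathcal I}$, the Gram matrix $X^TX$, and the starting point $u^\circ$.

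*Regularity.* Suppose that $|C|\le n-2$. Almost surely, the forms listed above are pairwise non-proportional on $V_C$, for every choice of signs. Indeed, proportionality would make a nonzero polynomial in $X_{\mathcal I}$ vanish.

Fix the signs and a possible sequence of moves. The end point of each move is a linear function of the starting point in $\mathcal L$. We claim that this function maps onto the hyperplane of $V_C$ where the move ends. The first move of a phase is a projection of $V_C$ onto its end hyperplane. Each later move is a bijection between two hyperplanes, since its direction is transversal to both, by (14). The last hyperplane of a phase is the space $V_C$ of the next phase. The claim follows by induction.

Hence the irregular starting points lie in finitely many proper subspaces, which are determined by $(X_{\mathcal I},X^TX)$. Given these two matrices, $X_{\mathcal S}=U(X_{\mathcal S}^TX_{\mathcal S})^{1/2}$ with $U$ a uniformly distributed orthonormal frame. Since $k>n$, the vector $u^\circ=(X^TX)^{-1}X_{\mathcal S}^Tz_{\mathcal S}$ has a conditional density. So $\Gamma$ is almost surely regular.

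*Containment.* Condition also on $u^\circ$. This fixes the $O(m^2)$ vertices $u=\alpha u^\circ+h$ of $\Gamma$. The conditional law of $X_{\mathcal S}$ is invariant under left rotations that fix $z_{\mathcal S}$.

The component of $X_{\mathcal S}h$ along $z_{\mathcal S}$ has entries at most $\|X_{\mathcal S}h\|/\sqrt k$ in absolute value. The other component has a uniform direction. By a union bound and (10), w.h.p. every vertex satisfies
$$\max_{j\in\mathcal S}|x_j^Th|\le C\|Xh\|\sqrt{\frac{\log m}{k}}\le C'\vartheta\sqrt{\frac{n\log m}{m}}=o(1).$$
By (13) all vertices lie in $\mathcal H$, and $\mathcal H$ is convex. ∎

### C.3 Part (b)

Fix a design that satisfies general position, (D) and the conclusion of Lemma 3. In this subsection $o(1)$ refers to $M\to\infty$. Take $\ell,B,R_0$ from the proof of Lemma 2.

We show by induction on the phases that $v^t/M$ follows $\Gamma$. Suppose that $v^t/M$ is within $o(1)$ of the start of the phase with set $C$. Suppose also that each index in $C$ has already had $|r_i|\le\ell$. Follow the iterates until some other index has $|r_i^t|\le\ell$.

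The phases stay away from the origin. So Lemma 1 and (8) keep $|r_i^t|\le B$ on $C$, and $v^t-Q_Cv^t=O(1)$. Moreover,
$$Q_C(v^{t+1}-v^t)=\sum_{i\notin C}\psi(r_i^t)\,Q_CP_i . \tag{15}$$
No residual outside $C$ changes sign during this time. The term of an inlier in (15) is therefore $-|\psi(r_i^t)|\,a_i$.

At a point $v$ of the phase, let $\mu=\min_{i\in\mathcal I\setminus C}|v_i|$. There are one or two minimizers. Every other index outside $C$ has $|z_i-v_i|>\mu$. For outliers, this holds because $v\in\mathcal O$ and (D) gives $\mu\le\kappa s(v)$.

Consequently there are constants $0<\mu_1<\mu_2$ with the following property when $v^t/M$ is near $v$. The minimizers have $\ell\le|r_i^t|\le\mu_1M$, and all other indices outside $C$ have $|r_i^t|\ge\mu_2M$. Since $\psi$ is steep, these other terms in (15) are negligible. This leaves two cases.

- Away from a switch, the step (15) is a positive multiple of $-a_i+o(1)$.
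- Near a switch from $i$ to $j$, it is a positive multiple of $-\theta a_i-(1-\theta)a_j+o(1)$, with $\theta\in[0,1]$. By (14), the iterate crosses the slab $|\langle a_j-a_i,v\rangle|\le\eta$ after travelling a distance $O(\eta)$, and it does not return. Outside this slab only one of the two terms matters.

The steps of $v^t/M$ have length $O(1/M)$. For fixed $M$ the multiples above are bounded away from zero, so the iterate keeps advancing. There are finitely many moves, each ending transversally, so the accumulated deviation from $\Gamma$ is $O(\eta)+o(1)$. Here $\eta>0$ is arbitrary. In the last move the minimizing residual is driven into $[-\ell,\ell]$, while the others outside $C$ remain of order $M$. This completes the induction.

After the last phase, $v^t/M$ is within $o(1)$ of $v^\dagger$, and $V_C$ is a line. As long as $\|v^t\|>R_0$, Lemma 1 keeps $v^t$ within $O(1)$ of this line. By claim 1 of Lemma 2, up to time $t_*$ the point $v^t/M$ stays within $o(1)$ of the segment $[-v^\dagger,v^\dagger]$. This segment lies in $\mathcal H\subset\mathcal O$. Hence $t_*=\infty$ for large $M$, and claim 3 of Lemma 2 gives survival. ∎

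## Appendix D: Proof of Theorem 4

In this appendix $\psi$ is the SARM score (3), and $u=w-w^*$.

### D.1 Part (a)

Write
$$s=\|u\|,\qquad \nu=\frac{n\log m}{m},\qquad f(u)=\frac1mX^T\psi(e+Mz-Xu),\qquad \bar s^2=4+\frac{M^2\nu}{\sqrt{\log m}} .$$
Since $\|u^0\|^2=O_P(M^2n/m)$, w.h.p. $\|u^0\|\le\bar s/2$. Since $1\le M\le1/\nu$,
$$\bar s^2\nu\to0\qquad\text{and}\qquad\bar s^2\sqrt{\nu/M}\to0. \tag{16}$$

**STEP 1. (The mean).** For $Z\sim N(0,1)$, put $g(a)=\mathbb E\psi'(aZ)=a^{-2}\,\mathbb E[aZ\psi(aZ)]$. Then $0<g\le1$. Since $\int r\psi(r)\,dr=8/3$,
$$a^3g(a)\to\frac{8}{3\sqrt{2\pi}}\qquad(a\to\infty).$$
Gaussian integration by parts gives $\mathbb Ef(u)=-\bar g(s)\,u$, where
$$\bar g(s)=\Big(1-\frac km\Big)\,g\big(\sqrt{s^2+\sigma^2}\big)+\frac km\,g\big(\sqrt{s^2+\sigma^2+M^2}\big)\asymp(1+s)^{-3}.$$

**STEP 2. (The fluctuations).** The functions $\psi(r)$ and $r\psi(r)$ are bounded and integrable. This gives the following moment bounds for integers $l\ge2$ and unit vectors $a$.

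- For every row, $\mathbb E|\psi(r_i)\,x_i^Ta|^l\le C^ll!/(1+s)$.
- For inliers and $s\ge1$, $\mathbb E|\psi(r_i)\,x_i^Tu|^l\le C^ll!/s$. Here we use $x_i^Tu=e_i-r_i$.
- For outliers, $\mathbb E|\psi(r_j)\,x_j^Tu|^l\le(Cs)^ll!/M$. Here we use that, given $x_j$, the density of $r_j$ is at most $1/M$.

Apply Bernstein's inequality on nets of size $m^{O(n)}$, and use that $f$ is $O(1)$-Lipschitz w.h.p. We obtain, w.h.p. and uniformly for $s\le\bar s$,
$$\|f-\mathbb Ef\|\le C\big(\sqrt{\nu/(1+s)}+\nu\big).$$
For $1\le s\le\bar s$ we also obtain, using (16),
$$|u^T(f-\mathbb Ef)|\le C\big(\sqrt{\nu/s}+s\sqrt{\nu/M}+s\nu\big)=o(1/s).$$

**STEP 3. (The recursion).** Put $q_t=\|Xu^t\|^2/m=(1+o(1))\|u^t\|^2$. By (2),
$$q_{t+1}-q_t=2u^Tf+(1+o(1))\|f\|^2,\qquad u=u^t .$$
For $1\le s\le\bar s$ this gives
$$q_{t+1}-q_t=-2\bar gs^2+\bar g^2s^2+o(1/s)\le-c/s. \tag{17}$$
For $s\le1$ it gives $q_{t+1}\le(1-c)q_t+C\nu$. So the iterates stay in the ball of radius $\bar s$, enter the unit ball, and satisfy $\limsup_tq_t\le C'\nu$.

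Now suppose that $M^2n/m\to\infty$. Then $\|u^0\|\to\infty$ in probability, and $\bar s=o(M)$. By (17), while $s\ge K$ the quantity $q_t^{3/2}$ decreases by $8(1-p)/\sqrt{2\pi}$ per step, up to an error that vanishes as $m\to\infty$ and then $K\to\infty$. Going from $s\le K$ to $s\le1$ takes $O(K^3)$ steps. This proves the formula for $T$. ∎

### D.2 A Lemma on Gaussian Fields

Let $d\ge1$, $x\sim N(0,I_d)$ and $\varphi(r)=\int_{|r|}^\infty\psi$. Let $G$ be the centered stationary Gaussian field on $\mathbb R^d$ with covariance
$$\mathbb E\,G(\zeta)G(\zeta')=\mathbb E\int\varphi(r-x^T\zeta)\,\varphi(r-x^T\zeta')\,dr .$$
Since $\psi'$ is square integrable and has bounded variation, Kolmogorov's criterion gives a $C^2$ version of $G$. Let $\mathbb B_R$ be the closed ball of radius $R$ about the origin.

**Lemma 4.** *For every $\epsilon>0$ there are $R,\eta>0$ such that the following holds with probability at least $1-\epsilon$. Every sequence*
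$$\zeta^0=0,\qquad\zeta^{t+1}=\zeta^t+h\,\big(\nabla G(\zeta^t)+\theta^t\big),\qquad0<h\le\eta,\quad\|\theta^t\|\le\eta,$$
*stays in $\mathbb B_R$.*

The idea of excluding long gradient curves through the total change of the potential goes back to Nazarov, Sodin and Volberg [15].

*Proof.* The gradients of $G$ at distinct points $\zeta_l$ are jointly nondegenerate. Indeed, the variance of $\sum_lb_l^T\nabla G(\zeta_l)$ equals
$$\mathbb E\int\Big(\sum_l(x^Tb_l)\,\psi(r-x^T\zeta_l)\Big)^2dr,$$
and distinct translates of $\psi$ are linearly independent.

*The ascent flow from 0 is almost surely bounded.* As $R\to\infty$, stationarity and Gaussian tails give $|G|+\|\nabla^2G\|\le\log R$ on $\mathbb B_{2R}$, with probability tending to 1.

Put $K=3d+1$ and $\varrho=R^{-1/3}$. Around each point of $\mathbb Z^d\cap\mathbb B_R$, draw the $K$ spheres of radii $\sqrt d+1,\dots,\sqrt d+K$. Call the lattice point *bad* if each of its spheres contains a point with $\|\nabla G\|\le\varrho$. Take nets of mesh $\varrho/\log R$ on the spheres. By nondegeneracy and compactness, the probability that the Hessian bound holds and some lattice point is bad is at most
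$$CR^d\,(\log R/\varrho)^{(d-1)K}\varrho^{dK}\to0 .$$

Suppose that no lattice point is bad. Whenever the flow is displaced by $K+2\sqrt d+1$ within $\mathbb B_{R/2}$, it passes a point with $\|\nabla G\|>\varrho$. It then gains at least $\varrho^2/(4\log R)$ in $G$. Leaving $\mathbb B_{R/2}$ would gain at least $cR^{1/3}/\log R$. This exceeds $2\log R$ for large $R$, so the flow stays in $\mathbb B_{R/2}$.

*All critical points are almost surely nondegenerate.* The volume of $\{\zeta\in\mathbb B_R:\|\nabla G(\zeta)\|\le a\}$, divided by $a^d$, has bounded expectation as $a\to0$. A degenerate critical point inside the ball would make this ratio tend to infinity. Fatou's lemma excludes this.

The flow from 0 therefore converges to a critical point. By the stable manifold theorem, the starting points attracted to critical points other than local maxima form a null set. By stationarity and Fubini's theorem, 0 is almost surely not such a point.

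So the flow from 0 enters, in finite time, a small ball around a nondegenerate local maximum. Near the boundary of this ball, $\nabla G$ points strictly inward. For small $\eta$, Gronwall's inequality shows that every sequence in the statement follows the flow into the ball, and it cannot then leave. This gives random $R$ and $\eta$ almost surely. Deterministic values therefore work with probability at least $1-\epsilon$. ∎

### D.3 Part (b)

**STEP 1. (Conditioning).** Given $(X,e)$, the vector $u^0$ is Gaussian. Its mean is $O_P(m^{-1/2})$, and its covariance is $(pM^2/m)(I+o_P(1))$. Since $n$ is fixed, the law of $(X,e,u^0)$ is within $o(1)$ in total variation of one in which $u^0$ is independent of $(X,e)$. We may therefore treat $u^0$ as fixed, with
$$s_0=\|u^0\|\asymp M/\sqrt m,\qquad\text{so that}\qquad\sqrt m\ll s_0\ll m .$$

Given $(X,e,u^0)$, the vector $z_{\mathcal S}$ is standard Gaussian conditioned on $X_{\mathcal S}^Tz_{\mathcal S}$. Hence the variables $r_j^0/M$, $j\in\mathcal S$, are jointly Gaussian. W.h.p. their means and covariances are uniformly $o(1)$, and their variances are uniformly $1-o(1)$.

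Put $\hat u=u^0/s_0$, $g_i=x_i^T\hat u$ and $x_i^\perp=x_i-g_i\hat u$. Put
$$D=\frac Mm\to\infty,\qquad A=\Big(\frac{|\mathcal I|}{\sqrt{2\pi}\,s_0}\Big)^{1/2}\to\infty .$$
Take $R$ from Lemma 4 with $d=n-1$, and fix a large $\omega$. If $n=1$, take $R=0$ and omit all statements about $\zeta$. We study the force $\mathcal F(u)=X^T\psi(r)$ on the tube
$$\mathcal T=\{u=u^0+a\hat u+\zeta:\ |a|\le2\omega D,\ \ \zeta\perp\hat u,\ \ \|\zeta\|\le R\}.$$

**STEP 2. (The inlier force).** Let $b_i=1+|e_i|+R\|x_i^\perp\|$. On $\mathcal T$, both $|\psi(r_i)|$ and $|\psi'(r_i)|$ are at most
$$C\min\big\{1,\ (b_i/(s_0|g_i|))^3\big\}.$$
The product of this bound with $|g_i|$ has expectation over $g_i$ at most $Cb_i^2/s_0^2$. Two estimates follow, uniformly on $\mathcal T$. The inlier force along $\hat u$ is $O_P(m/s_0^2)=O_P(D^{-2})$. The transverse inlier force differs from its value at $a=0$ by $O_P(D^{-1})$.

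At $a=0$ the transverse inlier force is $AW_m(\zeta)$, where
$$W_m(\zeta)=A^{-1}\sum_{i\in\mathcal I}x_i^\perp\,\psi(e_i-s_0g_i-x_i^T\zeta).$$
The mean of $W_m$ is $O(m/(As_0^3))=o(1)$. The substitution $r=e_i-s_0g_i$ shows that its covariance converges to that of $\nabla G$.

Each summand has $l$-th moment $O(1/s_0)$. Its increment between $\zeta$ and $\zeta'$ has $l$-th moment $O(\|\zeta-\zeta'\|^l/s_0)$. Lyapunov's theorem gives convergence of the finite-dimensional laws. Rosenthal's inequality and Kolmogorov's criterion give tightness. Thus $W_m\to\nabla G$ in law in $C(\mathbb B_R)$.

**STEP 3. (The outlier force).** For every $K\ge0$,
$$\int\sup_{|c|\le K}|\psi(r+c)|\,dr\le C(1+K). \tag{18}$$
The conditional density of each $r_j^0$ is at most $1/M$. By (18), the total outlier force is $O_P(m\omega D/M)=O_P(1)$, uniformly on $\mathcal T$.

Let $J=\{j\in\mathcal S:\ g_j\ge1,\ \|x_j\|\le2\}$, so that $|J|\asymp m$ w.h.p. Count the indices $j\in J$ with $r_j^0\in[-\omega D,0]$. By STEP 1, this count has conditional mean of order $\omega$, and its second factorial moment is asymptotic to the square of its mean. The same holds for the interval $[0,\omega D]$. So, with probability $1-O(1/\omega)-o(1)$, there are $j_-,j_+\in J$ with
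$$r_{j_-}^0\in[-\omega D,0],\qquad r_{j_+}^0\in[0,\omega D].$$

Put $L=2R+4$ and $a_\pm=(r_{j_\pm}^0\pm L)/g_{j_\pm}$. Then $a_-\le-2$ and $a_+\ge2$. Consider the two slices $|a-a_\pm|\le1$ of $\mathcal T$.

On the slice at $a_-$, the residual of $j_-$ lies in $[2,2L]$. Its force along $\hat u$ is therefore at least $\psi(2L)$. On the slice at $a_+$, the force of $j_+$ along $\hat u$ is at most $-\psi(2L)$.

Given $r_j^0$, every other outlier residual still has density at most $1/M$. By (18), the other outliers exert an expected maximal force $O(m/M)$ on the slice determined by $j$. The expected number of candidates for $j_\pm$ is $O(\omega)$. Hence the other outliers contribute $o_P(1)$ on both slices.

**STEP 4. (Confinement).** On $\mathcal T$ we have $\|\mathcal F\|=O_P(A)$, and $A=o(\sqrt m)$. Also $X^TX/m=I+O_P(m^{-1/2})$. Thus, uniformly on $\mathcal T$,
$$u^{t+1}-u^t=m^{-1}\big(\mathcal F(u^t)+o_P(1)\big).$$
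The steps have length $o(1)$. By STEPS 2 and 3, the coordinate $a$ increases on the slice at $a_-$ and decreases on the slice at $a_+$. So the iterate cannot cross either slice while $\|\zeta\|\le R$.

While the iterate is in $\mathcal T$, its transverse coordinate satisfies
$$\zeta^{t+1}-\zeta^t=\frac Am\big(W_m(\zeta^t)+o_P(1)\big).$$
Couple $W_m$ with $\nabla G$ so that their uniform distance tends to zero in probability. Lemma 4 then keeps $\zeta^t$ in $\mathbb B_R$.

Hence, with probability at least $1-\epsilon-O(1/\omega)-o(1)$, the iterate never leaves $\mathcal T$. Since $\epsilon$ and $\omega$ are arbitrary,
$$\sup_t\|u^t-u^0\|=O_P(M/m)=O_P(s_0/\sqrt m).\qquad∎$$
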